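# When Does a Likelihood-Fitted Gaussian Mixture Approximate the Population? Sharp Projection Error for Mean-Field Control

Claude

*Autonomous unpublished manuscript*

## Abstract

In continuous state spaces, Transport REINFORCE replaces the population law by a maximum-likelihood mixture of $K$ Gaussians whose covariance eigenvalues are at least $\sigma^2$. We ask whether the projected control problem approaches the original one as $K$ grows. It need not. We give a fixed planar problem in which, with exact population laws and a small floor $\sigma$, the optimal projected policies converge to the worst policy. We then determine when the projection can be trusted. In dimension $d\ge2$, the fit converges in Wasserstein distance, uniformly over laws on the unit ball, if and only if $(\log K/K)^{1/(d-1)}\ll\sigma\ll1$. With the best floor, its worst-case error is of exact order $K^{-1/d}\sqrt{\log K}$. No density or smoothness is assumed.

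## 1 Introduction

We consider the representation of population laws in model-free mean-field control (MFC). Policy-gradient methods for MFC randomize the population argument in order to estimate its effect on the objective (Meunier et al., 2026). To do this in $\mathbb R^d$, Jamal et al. (2026) first encode the law as a mixture of $K$ Gaussians, in practice by a constrained likelihood fit. Their algorithm optimizes a projected objective $J_K$. They bound $|J_K-J|$ by the Wasserstein error $\varepsilon_K$ of the encoder, observe that Gaussian mixtures are dense, and leave the rate of $\varepsilon_K$ open.

Known approximation results do not cover this encoder. Density of mixtures (Delon and Desolneux, 2020), the quantization rate $K^{-1/d}$ (Graf and Luschgy, 2000), and the algorithms of Lasserre (2024) concern mixtures chosen by a transport criterion. Bounds for likelihood fits (Li and Barron, 1999; Genovese and Wasserman, 2000) require a target with a density. When the covariance is known and common to all components, the fit can be read as an entropic transport projection (Rigollet and Weed, 2018), but here the covariances are learned.

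The obstacle is that likelihood rewards resolving fine structure, even when doing so hardly moves any mass. The nearest known phenomenon is manifold overfitting (Dai and Wipf, 2019; Loaiza-Ganem et al., 2022), where the likelihood diverges along densities that converge to a wrong law. Those densities are not required to be maximizers. We know of no earlier result deciding whether the exact $K$-component maximizers converge to the target.

We show that the answer depends on the covariance floor. Such constraints were introduced to stop a component from collapsing onto a sample point (Hathaway, 1985; Ingrassia and Rocci, 2007). They turn out to govern consistency even with infinite data.

The paper makes three contributions.

- We construct one MFC problem for which $J$ is strictly increasing, while $J_K$ converges uniformly to a strictly decreasing function.
- We bound the Wasserstein error of the fit for every law on the unit ball, and obtain a necessary and sufficient condition for uniform consistency.
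- We show that the best floor gives error of exact order $K^{-1/d}\sqrt{\log K}$. This settles the worst-case rate of $\varepsilon_K$ for bounded populations. In particular, no floor lets the likelihood encoder match quantization.

## 2 Background

Fix $d\ge2$. Let $\mu_t^\theta$ be the population law at time $t\le T$ under the policy $\pi^\theta$, and let $J(\theta)$ be the expected return. The projected objective $J_K(\theta)$ is the expected return when, at each time $t\ge1$, the policy, transitions and rewards receive a mixture $\nu_{K,t}^\theta$ in place of $\mu_t^\theta$.

Call a model *Lipschitz* if its policy-averaged transition map and rewards are $\mathcal W_2$-Lipschitz in the state law and in the population argument, uniformly in $\theta$. For such models, Jamal et al. (2026, Section 3.2) prove
$$
\sup_\theta|J_K(\theta)-J(\theta)|\le C_T\,\varepsilon_K,\qquad \varepsilon_K:=\sup_\theta\max_{1\le t\le T}\mathcal W_2(\mu_t^\theta,\nu_{K,t}^\theta), \tag{1}
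$$
where $C_T$ depends only on $T$ and the Lipschitz constant.

**The likelihood encoder.** Let $\sigma\in(0,1/3]$. A Gaussian $\mathcal N(m,\Sigma)$ is *admissible* if $\Sigma\succeq\sigma^2I$. Let $\mathcal M_K$ be the set of mixtures of at most $K$ admissible Gaussians, identified with their densities. A *fit* of a compactly supported law $\mu$ is any maximizer over $\mathcal M_K$ of
$$
\ell(\mu,\nu):=\int\log\nu\,d\mu .
$$
Fits exist by Lemma A.1, and we take $\nu_{K,t}^\theta$ to be a fit of $\mu_t^\theta$. With $\mathbb B$ the closed unit ball, the worst-case error is
$$
e_p(K,\sigma):=\sup\big\{\mathcal W_p(\mu,\nu):\ \mu\in\mathcal P(\mathbb B),\ \nu\text{ a fit of }\mu\big\},\qquad p\in\{1,2\}.
$$
Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d$.

**Other fitting constraints.** The fitting set of Jamal et al. (2026, Appendix B.3.1) also bounds means and covariances from above. By Lemma A.1, these bounds are inactive once they are large enough for the support. That set further imposes positive margins on the weights and on the gaps between projected means.

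For fixed $K$ and $\sigma$, let these margins tend to zero. The fitting sets become dense in a compact parameter set, and $\ell$ is jointly continuous in the law and the parameters. Hence any limit of constrained fits of laws $\mu_n\to\mu$ on a common compact set is a fit of $\mu$. Our conclusions therefore extend to that encoder when its margins are small enough in terms of $K$ and $\sigma$.

## 3 The likelihood projection

All proofs are in Appendix B.

### 3.1 A projection that selects the worst policy

Construct a Cantor set from $[0,1]$ by keeping, in each interval of level $m-1$, the two end intervals of length $e^{-m^2}$. Let $\chi$ give mass $2^{-m}$ to each interval of level $m$.

Take $T=1$, state space $\mathbb R^2$, and $\theta\in[0,1/2]$. The action $\alpha$ has density
$$
u_\theta(x)=\tfrac12(1+\theta\cos2\pi x),\qquad x\in[-1,1].
$$
The next state is $(\alpha,Y)$, where $Y\sim\chi$ is independent of $\alpha$. There is no running reward, and the terminal reward is $g(x,m)=\int\cos(2\pi y_1)\,m(dy)$. This model is Lipschitz, and $J(\theta)=\theta/2$. Its second coordinate is noise that the policy cannot affect and the reward ignores.

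**Theorem 3.1 (Reversal of the objective).** *Suppose that $\sigma_K\le\exp(-(1+\log_2K)^2)$. For any choice of fits,*
$$
\sup_{\theta\in[0,1/2]}\Big|J_K(\theta)-e^{-2\pi^2/3-\theta}\Big|\longrightarrow0\qquad(K\to\infty).
$$
*Thus every sequence of maximizers of $J_K$, or of maximizers up to $o(1)$, converges to the minimizer $\theta=0$ of $J$.*

The fit spends almost all of its components on the noise, and describes the controlled coordinate by a single Gaussian. The transport perturbation changes $J_K$ by $O_K(\sqrt\lambda)$ (Jamal et al., 2026, Theorem 3.8). The same failure therefore occurs for the perturbed objective when $\lambda\to0$ fast enough with $K$.

### 3.2 Worst-case error

For $K\ge2$, set
$$
L:=\log\frac1\sigma,\qquad \delta:=\min\Big\{1,\Big(\frac{L}{K\sigma^{d-1}}\Big)^{1/2}\Big\},\qquad K_\sigma:=\sigma^{-d}L^{d/2}.
$$

**Theorem 3.2 (Upper bounds).**

1. *We have $e_1\le C(\sigma+\delta)$ and $e_1\le e_2\le C\sqrt{e_1}$.*
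2. *If $K\ge CK_\sigma$, then $e_2\le C\sigma$.*

The proof of part 1 does not need global optimality. It applies to any fixed point of Expectation-Maximization (EM) that is not improved by the merge-and-insert move of Lemma A.2.

**Theorem 3.3 (Lower bounds).**

1. *We have $e_1\ge c\sigma$.*
2. *For each $\kappa\in(0,1)$ there is $c_\kappa>0$ such that, if $K\le\sigma^{\kappa-d}$, then*
$$e_1\ge\frac{c_\kappa\,\delta}{\log^{(d+1)/4}(e/\delta)}.$$
3. *If $K\le cK_\sigma$, then $e_1\ge c\sigma^{9/10}$.*

*In each case, there is a law for which every fit has at least this error.*

**The role of $\sigma^{d-1}$.** The ball contains about $\sigma^{1-d}$ disjoint needles of width $\sigma$. Suppose that the law along each needle differs from a Gaussian profile by a relative amount $a$. Correcting one needle uses an extra component and gains about $a^2\sigma^{d-1}$ in likelihood. A cluster of atoms elsewhere offers about $L/K$ per component. The defect therefore survives when $a\ll\delta$.

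**Corollary 3.4 (Consistency criterion).** *For $p\in\{1,2\}$, we have $e_p(K,\sigma_K)\to0$ as $K\to\infty$ if and only if*
$$
\sigma_K\to0\qquad\text{and}\qquad\sigma_K\Big(\frac{K}{\log K}\Big)^{1/(d-1)}\to\infty .
$$

**Corollary 3.5 (Optimal floor).** *For $p\in\{1,2\}$ and all large $K$,*
$$
c\,K^{-1/d}\sqrt{\log K}\ \le\ \inf_\sigma e_p(K,\sigma)\ \le\ C\,K^{-1/d}\sqrt{\log K}.
$$
*The upper bound holds at $\sigma_K^\star=C_1K^{-1/d}\sqrt{\log K}$, for a suitable $C_1=C_1(d)$.*

### 3.3 Consequences for control

**Corollary 3.6 (Projection error of the objective).** *Let $K$ be large. Consider a Lipschitz model whose population laws at times $t\ge1$ are supported in $\mathbb B$. With the floor $\sigma_K^\star$,*
$$
\sup_\theta|J_K(\theta)-J(\theta)|\le C\,C_T\,K^{-1/d}\sqrt{\log K},
$$
*and a maximizer of $J_K$ loses at most twice this amount under $J$. Conversely, for every floor there is such a model, with $T=1$ and Lipschitz constant $1$, for which $|J_K-J|\ge cK^{-1/d}\sqrt{\log K}$.*

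The bounds also apply to particle laws. If $\widehat\nu$ is a fit of an empirical law $\widehat\mu\in\mathcal P(\mathbb B)$, then $\mathcal W_2(\mu,\widehat\nu)\le\mathcal W_2(\mu,\widehat\mu)+e_2(K,\sigma)$.

## 4 Conclusion

Adding components does not by itself make the likelihood projection accurate. The covariance floor must decrease with $K$, and it must do so slowly. We found the exact range of uniformly consistent floors and the exact order of the best worst-case error.

Some questions remain open. For $K\le\sigma^{\kappa-d}$, our $\mathcal W_1$ bounds differ by a power of $\log(e/\delta)$. In that range we locate the $\mathcal W_2$ error only between $\delta$, up to the same factor, and $\sqrt\delta$. The lower bounds concern global maximizers, and a particular EM run may behave differently. We do not treat unbounded populations or the convergence of $\nabla J_K$.

## A Properties of fits

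**Notation.** Write $\varphi_\sigma=\mathcal N(0,\sigma^2I)$ and $\varphi=\varphi_1$. A *combination* has nonnegative coefficients, and $|\rho|$ is its total mass. Set $H^2(\rho,\rho')=\int(\sqrt\rho-\sqrt{\rho'})^2$. We use that $(\sqrt x-\sqrt y)^2$ is bounded both by $|x-y|$ and by $x\log(x/y)-x+y$.

For a mixture $\nu=\sum_jp_j\gamma_j$, with $p_j>0$ and $\gamma_j=\mathcal N(m_j,\Sigma_j)$, the responsibilities are $r_j=p_j\gamma_j/\nu$. The first lemma is the constrained EM fixed-point equation (Dempster et al., 1977; Ingrassia and Rocci, 2007).

**Lemma A.1 (Moment matching).** *Every compactly supported law $\mu$ has a fit. For every fit, $\mu_j:=r_j\mu/p_j$ is a probability measure with mean $m_j$. The matrix $\Sigma_j$ is obtained from the covariance $S_j$ of $\mu_j$ by raising all eigenvalues below $\sigma^2$ to $\sigma^2$. In particular, if $\mu\in\mathcal P(\mathbb B)$, then $m_j\in\mathbb B$ and $\Sigma_j\preceq I$.*

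*Proof.* For $\nu'=\sum_jp_j'\gamma_j'$, Jensen's inequality gives
$$
\ell(\mu,\nu')-\ell(\mu,\nu)\ge\sum_j\int r_j\log\frac{p_j'\gamma_j'}{p_j\gamma_j}\,d\mu .
$$
The right side has a unique admissible maximizer. Its weights are $\int r_j\,d\mu$, and its means and covariances are computed from the normalized measures $r_j\mu$ as in the statement. For the covariances, this follows from the first-order conditions for the strictly concave function $P\mapsto\log\det P-\operatorname{tr}(PS_j)$ on $0\prec P\preceq\sigma^{-2}I$.

This update strictly increases $\ell$ unless it leaves the parameters unchanged. All updates lie in a fixed compact parameter set, on which $\ell$ is continuous. Both claims follow. ∎

The next lemma is a finite-$K$ form of the optimality condition of Lindsay (1983). It uses a move in the spirit of Ueda et al. (2000).

**Lemma A.2 (Merging and inserting).** *Let $K\ge2$, let $\nu$ be a fit of $\mu\in\mathcal P(\mathbb B)$, and put $\Delta=(2d+1)L/K$. Some $\widetilde\nu\in\mathcal M_{K-1}$ satisfies $\int\log_+(\nu/\widetilde\nu)\,d\mu\le\Delta$. Moreover,*
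$$
\int\log\Big(1+\frac{t\gamma}{\nu}\Big)d\mu\le t+\Delta\qquad\text{for all }t\ge0\text{ and all admissible }\gamma. \tag{2}
$$

*Proof.* If $\nu$ has fewer than $K$ components, take $\widetilde\nu=\nu$. Otherwise, replace the two lightest components, of total weight $q\le2/K$, by $q\varphi$. Let $r$ be the sum of their responsibilities.

On $\mathbb B$ we have $\varphi\ge\beta\gamma_j$, where $\beta=e^{-1/2}\sigma^d$. Hence $\widetilde\nu/\nu\ge1-r+\beta r\ge\beta^r$. Since $\int r\,d\mu=q$, the first claim follows.

The mixture $(\widetilde\nu+t\gamma)/(1+t)$ belongs to $\mathcal M_K$, and $\widetilde\nu+t\gamma\ge\min(1,\widetilde\nu/\nu)(\nu+t\gamma)$. Optimality of $\nu$ now gives (2). ∎

Since $\varphi\ge c$ on $\mathbb B$, inequality (2) implies
$$
\int\log(1+t/\nu)\,d\mu\le Ct+\Delta,\qquad t\ge0. \tag{3}
$$

## B Proofs

### B.1 Reversal of the objective

*Proof of Theorem 3.1.* Let $2^n\le K<2^{n+1}$, with $n$ large. Let $\nu$ be a fit of $\mu=u_\theta\otimes\chi$. All estimates below are uniform in $\theta$ and in the fit. Define
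$$
a_m=\log\big(16(m+1)2^{-m}e^{m^2}\big),\qquad \beta=2^{-n}(a_{n+1}-a_n),\qquad \Lambda=a_n+\beta(K-2^n).
$$
We have $a_{m+1}-a_m\in[2m+\frac14,\,2m+1]$. Comparing these increments with $\beta2^m$ shows that
$$
G(m):=a_n+\beta(2^m-2^n)-a_m
$$
is nonnegative, and that $G(m)\ge n/2$ for $m<n$.

*A competitor.* Replace $K-2^n$ intervals of level $n$ by their two children. This gives $K$ intervals. To each of them, of level $m$ and center $y$, assign the Gaussian $\mathcal N(0,1)\otimes\mathcal N(y,e^{-2m^2})$ with weight $2^{-m}$. The assumption on $\sigma_K$ makes this mixture admissible. Therefore
$$
\ell(\mu,\nu)\ge\Lambda-C\log n. \tag{4}
$$

*The second marginal.* Let $\overline\gamma_j$ and $\overline\nu$ denote second marginals, and let $v_j$ be the standard deviation of $\overline\gamma_j$. Let $n_j$ be the least $m\ge0$ such that $v_j\ge e^{-m^2}/(16(m+1))$.

Suppose that $m=n_j\ge1$, and put $l=e^{-(m-1)^2}$. Distinct intervals of level $m$ are at least $l/4$ apart. All but at most one are therefore at distance at least $l/8$ from the mean of $\overline\gamma_j$. Since $x:=l/v_j>16m$, on these intervals we have $\overline\gamma_j\le l^{-1}xe^{-x^2/128}\le C$.

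Also $\overline\gamma_j\le1/v_j$ everywhere. So, including when $n_j=0$, there is an interval $I_j$ of level $n_j$ such that, on the Cantor set,
$$
\overline\gamma_j\le C+e^{a_{n_j}}2^{n_j}\mathbf 1_{I_j}. \tag{5}
$$
Let $M(y)=\max\{n_j:y\in I_j\}$, with $\max\emptyset=0$, and set
$$
W=C+\sum_jp_j2^{n_j}\mathbf 1_{I_j},\qquad F=1+\sum_j2^{n_j}\mathbf 1_{I_j}-2^M,\qquad R=\log\frac{e^{a_M}W}{\overline\nu}.
$$
Then $F,R\ge0$, $\int W\,d\chi\le C$, and $\int(F+2^M)\,d\chi\le K+1$.

Put $E(y)=\mathrm{KL}(u_\theta\,\|\,\nu(\cdot\mid y))$. The definition of $G$ and Jensen's inequality for $\log W$ give
$$
\ell(\mu,\nu)=\int u_\theta\log u_\theta+\int(a_M+\log W-R-E)\,d\chi\le\Lambda+C-\int\big(G(M)+\beta F+R+E\big)\,d\chi .
$$
By (4) and Markov's inequality, the four nonnegative terms in the last integral are at most $\sqrt n$ outside a set of $\chi$-measure $O(\log n/\sqrt n)$.

*One component dominates.* Fix $y$ outside that set. The bound on $G(M)$ forces $M(y)\ge n$. Exactly one index $j(y)$ attains the maximum defining $M(y)$, since two would give $\beta F\ge\beta2^n>\sqrt n$.

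By (5), the other components contribute at most $e^{a_{M-1}}W\le e^{-n}\overline\nu$ at $y$. Thus $f=1-r_{j(y)}(\cdot,y)$ has mean at most $e^{-n}$ under $\nu(\cdot\mid y)$. Since $0\le f\le1$, we have $e^{nf}\le1+e^nf$. The entropy inequality yields
$$
n\int f\,u_\theta\le E(y)+\log\int e^{nf}\,d\nu(\cdot\mid y)\le\sqrt n+\log2 .
$$

*Conclusion.* Draw $(X,Y)\sim\mu$, and then a label $I$ with probabilities $r_j(X,Y)$. Extend $j(\cdot)$ arbitrarily to the exceptional set. We have shown that $\mathbb P(I\ne j(Y))\to0$. Since $|X|\le1$ and $X$ is independent of $Y$,
$$
\sum_jp_j\Big|\int x_1^i\,d\mu_j-\mathbb EX^i\Big|\le4\,\mathbb P(I\ne j(Y))\longrightarrow0,\qquad i=1,2.
$$
Here $\mathbb EX=0$ and $\mathbb EX^2=\frac13+\frac{\theta}{2\pi^2}$. By Lemma A.1, $\|\Sigma_j-S_j\|\le\sigma_K^2$. Consequently,
$$
J_K(\theta)=\sum_jp_j\cos(2\pi m_{j,1})\,e^{-2\pi^2(\Sigma_j)_{11}}=e^{-2\pi^2/3-\theta}+o(1).\qquad∎
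$$

### B.2 Upper bounds

We reveal each Gaussian gradually and change only the law of the endpoint. This construction is a discrete version of the Föllmer process; see Lehec (2013).

**Proposition B.1 (From insertion to transport).** *Let $\mu\in\mathcal P(\mathbb B)$. Suppose that $\nu$ satisfies the moment equations of Lemma A.1, and satisfies (2) for some $\Delta\in(0,1]$. Then there are laws $\mu',\nu'$ with fourth moments at most $C$ such that*
$$
\mathcal W_2(\mu,\mu')+\mathcal W_2(\nu,\nu')\le C\sigma,\qquad \mathcal W_1(\mu',\nu')\le C(\Delta\sigma^{1-d})^{1/2}.
$$

*Proof.* Choose $N$ with $2^{-N}\le\sigma^2$, and set
$$
A=\sigma^{1-d},\qquad G_j=(\Sigma_j-\sigma^2I)^{1/2},\qquad s_j=\|G_j\|\le1,\qquad \Sigma_{j,n}=2^{-n}G_j^2+\sigma^2I .
$$
Under $P$, draw a label $I\sim p$ and independent standard Gaussian vectors $Z_1,\dots,Z_N,\xi$. Define
$$
Y_n=m_I+G_I\sum_{i\le n}2^{-i/2}Z_i,\qquad X=Y_N+\Sigma_{I,N}^{1/2}\xi,\qquad U_n=\Sigma_{I,n}^{-1/2}(X-Y_n).
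$$
Then $X\sim\nu$. Given $\omega_n=(I,Z_1,\dots,Z_n)$, the law of $X$ is the admissible Gaussian $\gamma^{(n)}=\mathcal N(Y_n,\Sigma_{I,n})$.

Under $Q$, draw $X\sim\mu$, and draw the other variables from their $P$-conditional law given $X$. Bayes' formula gives, for $\Phi\ge0$,
$$
\mathbb E_Q\Phi(\omega_n,X)=\mathbb E_P\int\Phi(\omega_n,x)\frac{\gamma^{(n)}(x)}{\nu(x)}\,\mu(dx). \tag{6}
$$
Under $Q$, we still have $I\sim p$, and $X$ has law $\mu_j$ given $I=j$.

*Conditional moments.* Condition on $I=j$ and $X=x$, and put $v=\Sigma_j^{-1}(x-m_j)$. Then $Z_n$ and $U_n$ are Gaussian with means $2^{-n/2}G_jv$ and $\Sigma_{j,n}^{1/2}v$. The first mean is no longer than the second. Their covariances are at most the identity and do not depend on $x$.

The matrices $S_j,\Sigma_j,G_j$ commute, and $S_j\preceq\Sigma_j$ with equality on the range of $G_j$. Comparing with $P$, we obtain
$$
\mathbb E_Q[\,|Z_n|^2\mid I\,]=d,\qquad \mathbb E_Q|U_n|^2\le d. \tag{7}
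$$
Let $\mu'$ and $\nu'$ be the laws of $Y_N$ under $Q$ and $P$. Under both measures $\mathbb E|X-Y_N|^2\le2d\sigma^2$, which proves the $\mathcal W_2$ bound. Under $Q$, given $(I,X)$, the vector $Y_N$ is Gaussian with mean of norm at most $3$ and covariance at most the identity. The same holds under $P$ given $I$. This bounds the fourth moments.

*One increment.* Let $f$ be $1$-Lipschitz, and set
$$
\zeta=f(Y_n)-f(Y_{n-1}),\qquad w=s_I(1+|Z_n|^2),\qquad h=2^{n/2}\zeta+w\in[0,2w].
$$
By (7), $\mathbb E_Q\zeta-\mathbb E_P\zeta=2^{-n/2}(\mathbb E_Qh-\mathbb E_Ph)$.

For $t>0$, let $\vartheta=t\gamma^{(n)}(X)/(\nu(X)+t\gamma^{(n)}(X))$. Using (6), (2), and $y/(1+y)\le\log(1+y)$, we get
$$
\mathbb E_Q[h(1-\vartheta)]=\mathbb E_P\Big[h\int\frac{\gamma^{(n)}}{\nu+t\gamma^{(n)}}\,d\mu\Big]\le\Big(1+\frac\Delta t\Big)\mathbb E_Ph .
$$

It remains to bound $\mathbb E_Q[h\vartheta]$. If $s_I=0$, then $h=0$. Otherwise $\det\Sigma_{I,n}\ge2^{-n}s_I^2\sigma^{2d-2}$, so
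$$
\vartheta\le\min\big(1,ye^{-|U_n|^2/2}\big),\qquad y=\frac{tA2^{n/2}}{s_I\,\nu(X)} .
$$
The comparison of conditional means gives $|Z_n|\le|U_n|+R$, where $R$ is the sum of the norms of the two conditionally centered vectors. In particular, $\mathbb E_Q[R^2\mid I,X]\le4d$.

For all $u,y\ge0$, we have $(1+u^2)\min(1,ye^{-u^2/2})\le C\log(1+y)$. Together with concavity of the logarithm, this gives
$$
\mathbb E_Q[h\vartheta\mid I,X]\le Cs_I\log(1+y)\le C\log\Big(1+\frac{tA2^{n/2}}{\nu(X)}\Big).
$$
By (3), we conclude that
$$
\mathbb E_Q\zeta-\mathbb E_P\zeta\le C2^{-n/2}\big(\Delta/t+tA2^{n/2}+\Delta\big).
$$
With $t^2=\Delta/(A2^{n/2})$, this is at most $C2^{-n/4}\sqrt{\Delta A}$. Finally, $Y_0=m_I$ has the same law under $P$ and $Q$. Sum over $n$ and apply Kantorovich duality. ∎

*Proof of Theorem 3.2(1).* The bound on $e_1$ follows from Lemma A.2 and Proposition B.1. If $\Delta>1$, it follows instead from $\delta\ge c$ and Lemma A.1.

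For $e_2$, let $q(y)=(|y|-1)_+$. Write a sample of $\gamma_j$ as $m_j+R\,\Sigma_j^{1/2}\omega$, where $R$ and $\omega$ are the norm and direction of a standard Gaussian vector. For fixed $\omega$, the value of $q$ is a convex $1$-Lipschitz function of $R$ that vanishes at zero. It is therefore nondecreasing.

Since $R$ has a log-concave density, $\mathbb E(R-r)_+\le\sqrt d\,\mathbb P(R>r)$ for $r\ge0$. Hence $\mathbb E(q-u)_+\le\sqrt d\,\mathbb P(q>u)$ for $u\ge0$. Integrating in $u$ gives $\int q^2d\nu\le2\sqrt d\int q\,d\nu$.

For $x\in\mathbb B$, we have $q(y)\le|x-y|\le2+q(y)$, and so $|x-y|^2\le4|x-y|+q(y)^2$. An optimal $\mathcal W_1$ coupling now gives $\mathcal W_2^2\le(4+2\sqrt d)\,\mathcal W_1$. ∎

*Proof of Theorem 3.2(2).* We may assume that $\sigma$ is small. We improve $\Delta$ by local moment matching (Zhang, 2009; Saha and Guntuboyina, 2020; Ma et al., 2024).

Write $\rho=(\nu+t\gamma)/(1+t)$ as $\pi*\varphi_\sigma$, for a probability measure $\pi$. Projecting $\pi$ onto $\mathbb B$ can only increase this density on $\mathbb B$. Partition $\mathbb B$ using at most $C(\sigma\sqrt L)^{-d}$ cubes of side $\sigma\sqrt L$, and let $n=\lceil e^4dL\rceil$.

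By Carathéodory's theorem, the projected measure on each cube can be replaced by at most $n^d+1$ atoms in that cube, preserving all moments of degree below $n$. This uses at most $CK_\sigma$ atoms in total.

The $n$-th derivatives of $e^{-|y|^2/2}$ along unit directions are bounded by $n^{n/2}$. By Taylor's formula, the density therefore changes by at most
$$
\sigma^{-d}\,\frac{(dL)^{n/2}n^{n/2}}{n!}\le\sigma^{-d}e^{-n}\le\sigma^{d+5}.
$$
Add $C\sigma^{d+5}\varphi$ and normalize. The result belongs to $\mathcal M_K$ and is at least $\rho/(1+C\sigma^{d+5})$ on $\mathbb B$. By optimality of $\nu$, inequality (2) holds with $\Delta=C\sigma^{d+5}$.

Proposition B.1 gives $\mathcal W_1(\mu',\nu')\le C\sigma^3$. Hölder's inequality and the fourth moments then give $\mathcal W_2(\mu',\nu')\le C\mathcal W_1(\mu',\nu')^{1/3}\le C\sigma$. ∎

### B.3 Needles

Part 1 of Theorem 3.3 follows by taking $\mu=\delta_0$, whose only fit is $\varphi_\sigma$. It implies parts 2 and 3 when $\sigma$ is bounded below, so we now assume that $\sigma$ is small. A quantity is *negligible* if it is $O(\sigma^r)$ for every fixed $r$.

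**Lemma B.2 (A Gaussian selects one box).** *Let $Y$ be a possibly degenerate Gaussian vector in $\mathbb R^n$, and let $0<4w\le h$. Let $U$ be the union of the boxes $Q_z=z+[-w,w]^n$, where $z$ ranges over a translate of $h\mathbb Z^n$. For some $z$,*
$$
\mathbb P(Y\in U\setminus Q_z)\le\frac{8nw}{h}\,\mathbb P(Y\notin U).
$$

*Proof.* For $n=1$, take $z$ nearest to the mean. Each other interval $Q_{z'}$ is adjacent, on the side of the mean, to an interval of length $h/2-w\ge h/4$ outside $U$, on which the density is larger. These adjacent intervals are disjoint, so summing proves the claim. Zero variance is immediate. For general $n$, take a union bound over coordinates. ∎

**Construction.** Fix a nonzero smooth $\psi:\mathbb R\to[-1,1]$, supported in $[-1,1]$ and orthogonal to $1,x,x^2$ in $L^2(\mathcal N(0,1))$. The parameters are a small constant $\tau\le1/4$, an amplitude $a\in[\sigma,1/2]$, and a half-length $b\in[\sqrt\sigma,1/8]$. Put
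$$
D=\sqrt{2\log(2d/a^2)},\qquad s=b/D,\qquad w=D\sigma,\qquad k_{\max}=\big\lfloor c(\tau/w)^{d-1}\big\rfloor .
$$
For $1\le k\le k_{\max}$, choose distinct points $y_1,\dots,y_k\in(w/\tau)\mathbb Z^{d-1}$ whose boxes $y_i+[-w,w]^{d-1}$ lie in the centered ball of radius $1/8$. Define
$$
T_i=[-b,b]\times\big(y_i+[-w,w]^{d-1}\big),\qquad V=\bigcup_iT_i,\qquad \Psi(x)=\psi(x_1/s),
$$
$$
g_i=\mathcal N(0,s^2)\otimes\mathcal N(y_i,\sigma^2I_{d-1}),\qquad u_i=\frac{(1+a\Psi)\,g_i\mathbf 1_{T_i}}{g_i(T_i)} .
$$
The $g_i$ are admissible, and the $u_i$ are probability densities. Let $g=\frac1{2k}\sum_ig_i$ and $u=\frac1{2k}\sum_iu_i$.

Since $g_i(T_i)\ge1-a^2$, we have $\int u_i^2/g_i\le1+Ca^2$. Together with the choice of $\psi$, this gives
$$
H^2(u_i,g_i)\le Ca^2,\qquad \int u\log\frac ug\le Ca^2,\qquad \int\Psi g_i=0,\qquad \int\Psi u\ge ca. \tag{8}
$$
The target law will be $\mu=u+\mu_S$. Here $\mu_S$ has mass $1/2$ and is supported in the ball $S$ of radius $1/16$ around $x_S=(\frac12,\frac12,0,\dots,0)$. In the next two lemmas, the constants do not depend on $\tau$.

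**Lemma B.3 (Correcting the needles requires extra components).** *Let $\rho$ be a combination of $k'$ Gaussians, and put $\eta=H^2(\rho,u)+a^2$. Then*
$$
\frac{(k-k')_+}{k}\le C\eta,\qquad \Big|\int\Psi\rho\Big|\le C\eta+C\Big(\eta\,\frac{(k'-k)_+}{k}\Big)^{1/2}.
$$

*Proof.* Apply Lemma B.2 to the last $d-1$ coordinates. It assigns to each component $\gamma$ an index $i$ with $\gamma(T_i^c)\le C\gamma(V^c)$. If the selected lattice point is not among the $y_i$, any index works.

Let $\rho_i$ be the part of $\rho$ assigned to $i$. Since $\rho(V^c)\le\eta$,
$$
\sum_i\|\rho_i-\rho\mathbf 1_{T_i}\|_1\le2\sum_i\rho_i(T_i^c)\le C\eta .
$$
By (8) and the triangle inequality, the numbers $h_i=H(\rho_i,g_i/2k)$ satisfy $\sum_ih_i^2\le C\eta$. We distinguish three kinds of index.

*No component.* Each such index has $h_i^2=1/(2k)$. Their number $n_0$ therefore satisfies $k-k'\le n_0\le Ck\eta$, which proves the first claim.

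*One component.* Write $\rho_i=q\gamma$, and let $\mathcal N(m,v^2)$ be the law of $x_1/s$ under $\gamma$. Its Hellinger affinity $\beta$ with $\mathcal N(0,1)$ satisfies
$$
\beta^2=\frac{2v}{1+v^2}\exp\Big(-\frac{m^2}{2(1+v^2)}\Big).
$$
Passing to first marginals gives
$$
h_i^2\ge q+\tfrac1{2k}-2\beta\sqrt{q/2k}\ge q(1-\beta^2)\ge cq\min\{1,\,m^2+(v-1)^2\}.
$$
The map $(m,v)\mapsto\int\psi\,d\mathcal N(m,v^2)$ is bounded and smooth. By the choice of $\psi$, it vanishes together with its gradient at $(0,1)$. Hence $|\int\Psi\rho_i|\le Ch_i^2$.

*Several components.* There are at most $(k'-k)_++n_0$ such indices. For each of them,
$$
\Big|\int\Psi\rho_i\Big|\le\|\rho_i-g_i/2k\|_1\le h_i^2+2h_i/\sqrt{2k}.
$$
Summing and applying Cauchy–Schwarz proves the second claim. ∎

**Lemma B.4 (Comparison).** *There is $\tau_0=\tau_0(d)>0$ such that the following holds when $\tau,a\le\tau_0$. Let $\nu$ be a fit of $u+\mu_S$. Split its components into a near part $\nu_N$, with $k'$ components, and a far part $\nu_F$. Put*
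$$
\Gamma=\int_V\Big(u\log\frac u\nu-u+\nu\Big).
$$
*Assume that*
$$
\nu_F(V)\le\Gamma/2+a^2,\qquad \nu_F(|x_1|\le b)\le a^{-1/2}(\Gamma+a^2). \tag{9}
$$
*Assume also that some combination $\rho_\star$ of at most $K-k$ admissible Gaussians satisfies*
$$
\int\log\nu\,d\mu_S-|\nu_F|\le\int\log\rho_\star\,d\mu_S-|\rho_\star|+a^2+\tau\frac{(k-k')_+}{k}-\frac{a^2}{\tau}\frac{(k'-k)_+}{k}. \tag{10}
$$
*Then $\mathcal W_1(u+\mu_S,\nu)\ge c\,ab/D$.*

*Proof.* Since $\log t-t\le-1$, a fit maximizes $\int\log\rho\,d\mu-|\rho|$ over all combinations of at most $K$ admissible Gaussians. Compare $\nu$ with $\rho_\star+g$. We have the identity
$$
\int u\log\nu-|\nu_N|=\int u\log u-\tfrac12-\Gamma-\nu_N(V^c)+\nu_F(V).
$$
Combining it with (8), (9) and (10), we obtain
$$
\frac\Gamma2+\nu_N(V^c)+\frac{a^2}{\tau}\frac{(k'-k)_+}{k}\le Ca^2+\tau\frac{(k-k')_+}{k}. \tag{11}
$$
Moreover,
$$
H^2(\nu_N,u)\le2\Gamma+2\nu_F(V)+\nu_N(V^c)\le3\Gamma+2a^2+\nu_N(V^c).
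$$
Apply Lemma B.3 to $\nu_N$. For small $\tau$, its first bound lets us absorb the last term of (11). This yields $\Gamma+\eta\le Ca^2$ and $(k'-k)_+\le C\tau k$. Its second bound and (9) then give
$$
\Big|\int\Psi\nu\Big|\le C(\sqrt\tau+\sqrt a)\,a .
$$
On the other hand, $\int\Psi\,d\mu=\int\Psi u\ge ca$, and $\Psi$ is $(CD/b)$-Lipschitz. The claim follows when $\tau_0$ is small. ∎

### B.4 A cluster of atoms

*Proof of Theorem 3.3(2).* Constants may now depend on $\kappa$. We fix $\tau$ small, then $c_0$ small, and finally take $\sigma$ small. Set
$$
b=\tfrac18,\qquad a=\frac{c_0\,\delta}{\log^{(d-1)/4}(e/\delta)},\qquad k=\min\{\lfloor K/2\rfloor,k_{\max}\},\qquad n=K-k .
$$
Since $\delta\ge\sqrt\sigma$, we have $a\ge\sigma$.

Let $r=\sigma^{\kappa/(2d)}$ and $h=c\sigma^{1-\kappa/(2d)}$. For small $c$, the lattice $x_S+h\mathbb Z^d$ has at least $\sigma^{\kappa-d}\ge n$ points within distance $r$ of $x_S$. Choose $n$ of them, and let $\mu_S=\frac1{2n}\sum_l\delta_{z_l}$.

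Let $\nu$ be any fit of $u+\mu_S$, and put $q_j=\mu_j(V)$. Call component $j$ *near* if $q_j\ge1/2$ and $(\Sigma_j)_{22}\le\sigma$, and *far* otherwise. By Lemma A.1, a near component has $m_{j,2}\le3/8$. Since $x_2\ge7/16$ on $S$, the density $\nu_N$ is negligible there.

*Verification of (9).* Lemma A.1 gives $|m_j-x_S|^2+\operatorname{tr}\Sigma_j\le q_j+r^2+d\sigma^2$. The slab $\{|x_1|\le b\}$ is at distance $3/8$ from $x_S$. A Gaussian tail bound therefore yields
$$
\gamma_j(|x_1|\le b)\le Ce^{-c/(q_j+r^2+d\sigma^2)}\le Cq_j^2+\text{negligible}. \tag{12}
$$
If a far component has $(\Sigma_j)_{22}\le\sigma$, then $q_j<1/2$ and $m_{j,2}\ge5/32$. Since $x_2\le1/8$ on $V$, the mass $\gamma_j(V)$ is negligible. If $(\Sigma_j)_{22}>\sigma$, Lemma B.2 gives $\gamma_j(V)\le8d\tau+w/\sqrt\sigma\le9d\tau$.

Take the geometric mean of this bound and (12), and sum over far components. With $\overline q=\sum_{j\text{ far}}p_jq_j$, we get
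$$
\nu_F(V)\le C\sqrt\tau\,\overline q+\text{negligible}.
$$
On $\{u>2\nu\}$, the integrand of $\Gamma$ is at least $(\log2-\frac12)u$. Hence
$$
\overline q=\int_V\frac{\nu_F}{\nu}\,u\le2\nu_F(V)+C\Gamma .
$$
For small $\tau$, these two inequalities give $\overline q\le C\Gamma+\text{negligible}$ and the first part of (9). For small $c_0$, the second part follows from (12).

*Verification of (10).* Write $\nu_F=\pi*\varphi_\sigma$, where $\pi$ is a combination of at most $K-k'$ possibly degenerate Gaussians. Let $Q_l$ be the box of half-side $R=\sigma^{1-\kappa/(4d)}$ around $z_l$. Then
$$
\nu(z_l)\le\varphi_\sigma(0)\,t_l,\qquad t_l=\pi(Q_l)+\text{negligible}.
$$
By Lemma B.2, each component of $\pi$ selects one lattice box. At least $(k'-k)_+$ of the boxes $Q_l$ are selected by no component. Put $c_l=h/(8dR)$ for these boxes, and $c_l=1$ for the others. The same lemma gives $|\nu_F|\ge\sum_lc_l\,\pi(Q_l)$.

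Maximizing $\frac1{2n}\log(\varphi_\sigma(0)t_l)-c_lt_l$ in each $t_l$ separately, we find
$$
\int\log\nu\,d\mu_S-|\nu_F|\le\frac12\log\frac{\varphi_\sigma(0)}{2n}-\frac12-\frac{(k'-k)_+}{2n}\log\frac{h}{8dR}+\text{negligible}.
$$
For $\rho_\star=\mu_S*\varphi_\sigma$, the first two terms on the right sum to at most $\int\log\rho_\star\,d\mu_S-|\rho_\star|$. Also $\log(h/(8dR))\ge cL$. Thus (10) holds as soon as $a^2\le c\tau kL/K$.

With $\tau$ fixed, we have $kL/K\ge c\,\delta^2D^{1-d}$ and $D^2\le C\log(1/c_0)\log(e/\delta)$. The required inequality therefore holds for small $c_0$. Lemma B.4 gives
$$
\mathcal W_1(\mu,\nu)\ge\frac{ca}{D}\ge\frac{c_\kappa\,\delta}{\log^{(d+1)/4}(e/\delta)}.\qquad∎
$$

### B.5 A law that rewards components up to saturation

Well-separated atoms are no longer available when $K$ exceeds $\sigma^{-d}$. We replace them by a mixture that is hard to compress. Ma et al. (2024) prove sharp incompressibility results for univariate location mixtures. Here the competing components have free covariances, so we use a counting argument. It is followed by a greedy step in the manner of Li and Barron (1999).

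**Lemma B.5 (Persistent likelihood gains).** *There is $c_2>0$ such that, for small $\sigma$, some $\mu_\star\in\mathcal P(S)$ has the following property. The values $v(n)=\max_{\mathcal M_n}\ell(\mu_\star,\cdot)$ satisfy*
$$
v(n+1)-v(n)\ge\sigma^{d+1/20},\qquad 1\le n\le c_2K_\sigma .
$$

*Proof.* Let $\alpha=1/400$ and $h=\pi\sigma\sqrt{d/(\alpha L)}$, so that $h\le\sigma$ for small $\sigma$. Choose an even number $N\asymp h^{-d}\asymp K_\sigma$ of points $z\in x_S+h\mathbb Z^d$ within distance $1/32$ of $x_S$.

For real coefficients $q=(q_z)$, put $f_q=\sum_zq_z\varphi_\sigma(\cdot-z)$. Plancherel's identity, restricted to frequencies in $[-\pi/h,\pi/h]^d$, gives
$$
\|f_q\|_2^2\ge\sigma^\alpha h^{-d}|q|^2 .
$$
If $\max_z|q_z|\le2/N$, then $\|f_q\|_\infty\le C$. In that case $\|f_q\|_1\ge c\sigma^\alpha N|q|^2$.

*Packing.* Pair the points, and give the two points of the $i$-th pair the weights $(1\pm t_i)/N$, where $t\in[-1,1]^{N/2}$. By a volume comparison, there are at least $(c\sigma^{-\alpha})^{N/2}$ such vectors $t$ at mutual distance at least $\sigma^\alpha\sqrt N$. The corresponding probability densities are at mutual $L^1$ distance at least $c\sigma^{3\alpha}>4\sigma^{4\alpha}$.

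*Covering.* Consider mixtures with at most $c_2K_\sigma$ components, means in $\mathbb B$, and $\sigma^2I\preceq\Sigma_j\preceq I$. Take an $\ell^1$ net of the weights, and nets of mesh $\sigma^C$ for each mean and covariance. This covers these mixtures by at most $\sigma^{-Cc_2K_\sigma}$ balls in $L^1$ of radius $\sigma^{4\alpha}$.

For small $c_2$, the packing is larger than the covering. Some packed density $f=f_q$ is therefore at distance at least $\sigma^{4\alpha}$ from all these mixtures. Let $\mu_\star$ be $f$ conditioned on $S$. The discarded mass is negligible.

*Inserting one component.* Let $\rho\in\mathcal M_n$ be a fit of $\mu_\star$, and put $t=\sigma^{9\alpha}$. Lemma A.1 and Pinsker's inequality give $\int\log(f/\rho)\,d\mu_\star\ge2t$. By concavity of the logarithm,
$$
\int\log\Big(1+\frac{tf}{\rho}\Big)d\mu_\star-t\ge\log(1+t)-t+\frac{2t^2}{1+t}\ge\frac{t^2}{2}.
$$
Since $x\mapsto\log(1+x)$ is subadditive and $\sum_zq_z=1$, some $z$ satisfies
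$$
\int\log\Big(1+\frac{tq_z\varphi_\sigma(\cdot-z)}{\rho}\Big)d\mu_\star-tq_z\ge\frac{t^2}{2N}.
$$
Inserting this component and normalizing gains at least $t^2/(2N)$. This exceeds $\sigma^{d+1/20}$ for small $\sigma$, because $18\alpha<1/20$. ∎

*Proof of Theorem 3.3(3).* If $K\le\sigma^{1/10-d}$, the claim follows from part 2 and $\delta\ge\sqrt\sigma$. Assume therefore that $\sigma^{1/10-d}\le K\le c_2K_\sigma$. Take
$$
\tau=\tau_0,\qquad a=\sigma^{11/20},\qquad b=\sigma^{3/10},\qquad k=k_{\max}\asymp(\sigma\sqrt L)^{1-d},\qquad \mu_S=\mu_\star/2 .
$$
For small $\sigma$, we have $k\le K/2$. Suppose, for a contradiction, that a fit satisfies $\mathcal W_1(\mu,\nu)\le\sigma^{9/10}$.

Let $v_0=c/\sqrt L$. Call a component *near* if $(\Sigma_j)_{11}\le v_0^2$ and $m_{j,1}\le1/4$, and *far* otherwise. For small $c$, every near component has density at most $\sigma^2$ on $S$. Likewise, every far component with $(\Sigma_j)_{11}\le v_0^2$ gives mass at most $\sigma^2$ to the slab $\{|x_1|\le b\}$.

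*Verification of (9).* Consider a component with $(\Sigma_j)_{11}>v_0^2$, and suppose by symmetry that $m_{j,1}\ge0$. On $[v_0/2,v_0]$, its first marginal density is at least $e^{-1/2}$ times its maximum over $[-b,b]$. Hence
$$
\gamma_j(|x_1|\le b)\le\frac{Cb}{v_0}\,\gamma_j\big(v_0/2\le|x_1|\le v_0\big).
$$
The set on the right is at distance at least $v_0/4$ from the support of $\mu$. Its $\nu$-mass is thus at most $4\sigma^{9/10}/v_0$. It follows that
$$
\nu_F(|x_1|\le b)\le\sigma^2+CL\sigma^{6/5}\le a^2,
$$
which implies both parts of (9).

*Verification of (10).* Let $\rho_\star$ be one half of a fit of $\mu_\star$ in $\mathcal M_{K-k}$. On $S$, we have $\nu\le\nu_F+C\sigma^2\varphi$, which is a combination of at most $K-k'+1$ admissible Gaussians. Optimizing its total mass gives
$$
\Big[\int\log\nu\,d\mu_S-|\nu_F|\Big]-\Big[\int\log\rho_\star\,d\mu_S-|\rho_\star|\Big]\le\frac{v(K-k'+1)-v(K-k)}{2}+C\sigma^2 .
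$$
If $k'\le k$, the numerator is at most $C(k-k'+1)L/K$, by the first claim of Lemma A.2. If $k'>k$, it is at most $-(k'-k-1)\sigma^{d+1/20}$, by Lemma B.5. As $\sigma\to0$,
$$
\frac LK+\sigma^{d+1/20}+\sigma^2=o(a^2),\qquad \frac{kL}{K}\to0,\qquad \frac{k\sigma^{d+1/20}}{a^2}\to\infty .
$$
Thus (10) holds. Lemma B.4 gives $\mathcal W_1(\mu,\nu)\ge c\sigma^{17/20}/\sqrt L>\sigma^{9/10}$, a contradiction. ∎

### B.6 Proofs of the corollaries

*Proof of Corollary 3.4.* The function $\sigma\mapsto\sigma^{d-1}/\log(1/\sigma)$ is increasing. Evaluating it at constant multiples of $(\log K/K)^{1/(d-1)}$ shows that the second condition is equivalent to $\delta\to0$. Sufficiency then follows from Theorem 3.2(1).

Conversely, suppose that $e_p\to0$. Theorem 3.3(1) forces $\sigma_K\to0$. If $\delta$ stayed bounded below along a subsequence, we would have $K=O(\sigma^{1-d}L)$, and so eventually $K\le\sigma^{1/2-d}$. Theorem 3.3(2) would then keep $e_1$ bounded below along that subsequence. ∎

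*Proof of Corollary 3.5.* At $\sigma=\sigma_K^\star$, we have $L\le\log K$ and hence $K_\sigma\le K/C_1^d$. For large $C_1$, Theorem 3.2(2) gives the upper bound. For the lower bound, take $c$ from Theorem 3.3(3) and distinguish three cases.

- Suppose that $K>cK_\sigma$. Then $\sigma\ge c'K^{-1/d}\sqrt L$. Either $\sigma\ge K^{-1/(2d)}$ or $L\ge(\log K)/(2d)$. In both cases, Theorem 3.3(1) gives the claim.
- Suppose that $\sigma^{1/10-d}\le K\le cK_\sigma$. Theorem 3.3(3) gives $e_1\ge cK^{-9/(10d-1)}$. This suffices, because $9/(10d-1)<1/d$ for $d\ge2$.
- Suppose that $K<\sigma^{1/10-d}$. Then $\sigma\le K^{-1/d}$, so $\delta\ge K^{-1/(2d)}$. Theorem 3.3(2) gives the claim. ∎

*Proof of Corollary 3.6.* The upper bound follows from (1) and Corollary 3.5. If $\theta_K$ maximizes $J_K$, then $\sup J-J(\theta_K)\le2\sup|J_K-J|$.

For the converse, take a law $\mu$ for which every fit satisfies the lower bound of Corollary 3.5. Let the transition kernel be identically $\mu$, with no running reward and with $g(x,m)=\mathcal W_1(m,\mu)$. Then $J=0$, while $J_K=\mathcal W_1(\nu,\mu)\ge cK^{-1/d}\sqrt{\log K}$. ∎
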